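\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\vv}{\varepsilon}
\newcommand{\Av}{\mathsf A}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks

\title[Long-time breakdown of modified EM schemes]{Long-time breakdown of tamed, truncated and clipped EM schemes for underdamped Langevin SDEs}
\author{Claude}
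\date{Autonomous unpublished manuscript}

\begin{abstract}
Taming, truncation and clipping are the standard ways to stabilise the Euler scheme under a super-linear drift. We prove that all three, applied to the force of the underdamped Langevin SDE, fail in the long run in every dimension $d\ge2$. They do so for open sets of potentials, which contain strongly convex polynomials and arbitrarily small perturbations of the double well. The tamed scheme tends to infinity almost surely, however small the step size. The truncated and clipped schemes are geometrically ergodic, but their invariant measures escape to infinity as the approximation is refined; in the plane, this happens for almost every quartic polynomial near the double well. The breakdown persists as long as the friction is below a small multiple of $\sqrt L$, where $L$ is the Lipschitz scale of the modified force, and this threshold is sharp up to a constant. The cause is that the modified force is not a gradient. When it is one, as in dimension one and for the double well itself, we prove a uniform-in-time Wasserstein bound of first order in the step size. This answers a question of Bao, Hao and Ren.
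\end{abstract}

\maketitle

\section{Background and main results}

The explicit Euler--Maruyama (EM for short) scheme is unstable when the drift grows super-linearly \cite{HJK11,MSH}. The usual cure is to weaken the drift far from the origin, by taming \cite{HJK12,Sab} or by truncation \cite{Mao}. For non-degenerate SDEs the cure also works on the infinite horizon; see \cite{BDMS,NMZ} for tamed Langevin algorithms. Bao, Hao and Ren \cite{BHR} recently obtained uniform-in-time bounds for tamed and truncated schemes under a Lyapunov condition, without dissipativity at infinity.

Less is known about the underdamped Langevin SDE on $\R^{2d}$,
\begin{equation}\label{sde}
\d X_t=Y_t\,\d t,\qquad \d Y_t=-\big(\nabla U(X_t)+\gamma Y_t\big)\,\d t+\sqrt\gamma\,\d W_t,
\end{equation}
where $\gamma>0$ is the friction. Its invariant measure is $\pi_\infty\propto\e^{-2U(x)-|y|^2}\d x\,\d y$. In \cite{BHR}, this equation is treated for Lipschitz forces only. Taking the double well $\frac14|x|^4-\frac12|x|^2$ as an example, \cite[Remark 1.9(ii)]{BHR} observes that the product of the velocity and the tamed force cannot be absorbed in the Lyapunov estimate, and leaves the super-linear case open.

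The available results go around this difficulty. One can use implicit or Metropolised schemes \cite{BV,MSH,Tal}. For strongly convex potentials, one can tame the force if the friction is taken large in terms of the taming level \cite{JLS,LM}; see also \cite{WZ} for stochastic gradients. Or one can keep an energy structure, by adding an auxiliary variable \cite{Jin} or by modifying the potential in place of the force \cite{CCHT}. To our knowledge, it has remained undecided whether the standard recipes work at a fixed friction.

We show that in general they do not. The obstruction met in \cite{BHR} belongs to the schemes, and no choice of Lyapunov function or coupling can remove it. A modified force usually has a curl, so it can do work along an orbit. In the region where the modification acts, the oscillations are so fast that the friction cannot remove this work. That non-conservative positional forces may destabilise a lightly damped system is classical in mechanics \cite{BS,KM}. Here, however, the modified force is asymptotically a positive multiple of $\nabla U$, and near a radial potential its work vanishes to first and second order. The instability appears at third order.

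\subsection{Modified EM schemes}
Fix $m>2$. By a \emph{leading part} we mean a function $U_\infty$ which is positively homogeneous of degree $m$, and positive and $C^3$ on $\R^d\setminus\{0\}$. Leading parts are compared through their restrictions to the unit sphere. We assume throughout that
\begin{enumerate}
\item[$({\bf H})$] $U\in C^2(\R^d)$, and $\nabla U(x)-\nabla U_\infty(x)=o(|x|^{m-1})$ as $|x|\to\infty$ for some leading part $U_\infty$.
\end{enumerate}
This implies the Lyapunov condition $\<x,\nabla U(x)\>\ge c(|x|^2+U(x))-C$ used in \cite{BHR,MSH}.

For $\delta\in(0,1]$, consider the chain $Z^{(\delta)}_j=(X^{(\delta)}_j,Y^{(\delta)}_j)$ given by
\begin{equation}\label{em}
\begin{cases}
X^{(\delta)}_{j+1}=X^{(\delta)}_j+\delta Y^{(\delta)}_j,\\
Y^{(\delta)}_{j+1}=Y^{(\delta)}_j-\delta\big(F_R(X^{(\delta)}_j)+\gamma Y^{(\delta)}_j\big)+\sqrt\gamma\,(W_{(j+1)\delta}-W_{j\delta}).
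\end{cases}
\end{equation}
The force $F_R$ is close to $\nabla U$ for $|x|\ll R$, where $R\ge1$. Fix $\lambda\ge0$ and $q\in[1,\infty]$, and set
\[
L=R^{m-2},\qquad M=R^{m-1},\qquad \bar F(x)=\nabla U(x)-\lambda x .
\]
We study the tamed, the truncated (or projected) and the clipped force:
\begin{align}
F_R(x)&=\lambda x+\big(1+(|x|^{m-2}/L)^q\big)^{-1/q}\bar F(x),\tag{T}\\
F_R(x)&=\lambda x+\bar F\big((1\wedge R|x|^{-1})\,x\big),\tag{P}\\
F_R(x)&=\lambda x+\big(1+(|\bar F(x)|/M)^q\big)^{-1/q}\bar F(x).\tag{C}
\end{align}
For $q=\infty$, read $(1+t^q)^{1/q}$ as $1\vee t$. The modified taming of \cite{BHR} is (T) with $q=2$ and $L=\delta^{-\theta}$, and the modified truncation there is (P) with $L=\delta^{-\theta}-1$. When $\lambda=0$, (C) with $q=1$ and $M=1/\delta$ is the taming $\nabla U/(1+\delta|\nabla U|)$ of \cite{BDMS,HJK12}, and (C) with $q=\infty$ is gradient clipping. We keep $\delta$ and $R$ as separate parameters.

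Our explicit examples are as follows. For $d\ge2$, write $w=x_1+\ii x_2$ and $x^\perp=(x_3,\dots,x_d)$, and put
\begin{equation}\label{ex}
U^{k,b,\vv}(x)=\frac{|x|^m}{m}\Big(1+\vv\frac{\Re w^k}{|x|^k}+\vv\frac{\Im w^{2k}}{|x|^{2k}}+b\frac{|x^\perp|^2}{|x|^2}\Big),\qquad b\in(0,1].
\end{equation}
This is a polynomial if $m$ is even and $m\ge2k$. For small $b$ and $\vv$, the potential $U^{k,b,\vv}+\frac12|x|^2$ is strongly convex. For $m=4$, $U^{k,b,\vv}-\frac12|x|^2$ is a small perturbation of the double well.

\subsection{Transience: the tamed EM scheme}

\begin{theorem}\label{thm1}
Let $d\ge2$, and let $F_R$ be given by {\rm(T)}. There is a $C^1$-open set $\mathscr U$ of leading parts with the following property. If $U_\infty\in\mathscr U$, then there is $c>0$ such that, whenever
\begin{equation}\label{rangeT}
\gamma^2+\lambda\le cL\quad\text{and}\quad\delta^2L\le c,
\end{equation}
we have, for every initial point,
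\[
\lim_{j\to\infty}|Z^{(\delta)}_j|=\infty\quad\text{a.s.},\qquad
\P\Big(\liminf_{j\to\infty}\frac{\log|Z^{(\delta)}_j|}{j\delta}\ge c\sqrt L\Big)>0 .
\]
Moreover, for $k=3$ and for each $k\ge5$:
\begin{enumerate}
\item[(i)] for each $b\in(0,1]$, $U^{k,b,\vv}\in\mathscr U$ for all small $\vv>0$;
\item[(ii)] if $d=2$, then among the leading parts invariant under rotation by $2\pi/k$, $\mathscr U$ contains an open dense subset of a $C^3$-neighbourhood of $|x|^m/m$.
\end{enumerate}
\end{theorem}

For any fixed $\gamma$, and $L=\delta^{-\theta}$ with $\theta\in(0,2)$, \eqref{rangeT} holds for all small $\delta$. The scheme then has no invariant probability measure, and all its moments of positive order diverge. The examples in (i) include polynomials of every even degree $m\ge12$. For quartic polynomials we prove the divergence of high moments.

\begin{theorem}\label{thm2}
Let $d=2$ and $m=4$, let $F_R$ be given by {\rm(T)}, and let
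\[
U(x)=\tfrac14\Big(|x|^4+\vv\Re w^4+\vv^2|x|^2\Re\big((1+\ii)w^2\big)\Big)\pm\tfrac12|x|^2 .
\]
For every small $\vv>0$ there are $c,l>0$ such that, under \eqref{rangeT}, $\lim_{j\to\infty}\E|Z^{(\delta)}_j|^l=\infty$ for every initial point.
\end{theorem}

\subsection{Escape of invariant measures: the truncated and clipped EM schemes}
For (P) and (C), the force is a bounded perturbation of a linear one, and the chain is recurrent. It nevertheless converges to a wrong equilibrium.

\begin{theorem}\label{thm3}
Let $d\ge2$ and $\gamma_0>0$, and let $F_R$ be given by {\rm(P)} or {\rm(C)}. There is a $C^1$-open set $\mathscr U$ of leading parts with the following property. If $U_\infty\in\mathscr U$, then there are $c,C>0$ such that, whenever
\begin{equation}\label{rangeP}
\gamma_0^2\le\gamma^2\le cL\quad\text{and}\quad\gamma\delta\le c,
\end{equation}
the chain \eqref{em} is geometrically ergodic, and its invariant probability measure $\pi^{(\delta)}$ satisfies
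\begin{align}
\pi^{(\delta)}\big(|x|\le cM/\gamma^2,\ |y|\le cM/\gamma\big)&\le C\e^{-cM^2/\gamma^2},\label{esc1}\\
\pi^{(\delta)}\big(|x|\le r\big)&\le C\big(r\gamma^2/M+\gamma\delta+\e^{-cM^2/\gamma^2}\big),\qquad r>0.\label{esc2}
\end{align}
Moreover:
\begin{enumerate}
\item[(i)] for each $b\in(0,1]$, $U^{2,b,\vv}\in\mathscr U$ for all small $\vv>0$;
\item[(ii)] if $d=2$, then $\mathscr U$ contains an open dense subset of a $C^3$-neighbourhood of $|x|^m/m$. If also $m=4$, it contains Lebesgue-almost every quartic form in this neighbourhood.
\end{enumerate}
\end{theorem}

Let $\mathbb W_1$ be the $L^1$-Wasserstein distance. Taking $r=\sqrt M$ in \eqref{esc2}, and then $r$ equal to a small multiple of $M$, gives the following.

\begin{corollary}\label{cor}
In Theorem \ref{thm3}, fix $\gamma\ge\gamma_0$ and $U$ with $U_\infty\in\mathscr U$. Let $\delta\to0$ and $R\to\infty$ in any manner. Then the total variation distance between $\pi^{(\delta)}$ and $\pi_\infty$ tends to its maximal value, and eventually $\mathbb W_1(\pi^{(\delta)},\pi_\infty)\ge cM\to\infty$. The same holds for the position marginals.
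\end{corollary}

For instance, take $d=2$, $\gamma=1$, a small $\vv>0$, and
\[
U(x)=\tfrac14|x|^4+\tfrac\vv4(x_1^2-x_2^2)(x_1^2+4x_1x_2+x_2^2)\pm\tfrac12|x|^2 .
\]
With the force $\nabla U/(1+\delta|\nabla U|)$, the bias satisfies $\mathbb W_1(\pi^{(\delta)},\pi_\infty)\ge c/\delta$ for all small $\delta$.

\begin{remark}
\begin{enumerate}
\item[(i)] These results hold for arbitrarily small $\delta$ at a fixed $R$. So the failure comes from the modification of the force, and integrating the modified equation with a finer step does not help.
\item[(ii)] The results concern the limit of long time and are compatible with convergence on bounded intervals. A chain started near a minimum of $U$ reaches $\{|x|\ge R\}$ only by a rare fluctuation, so a simulation may look correct for a very long time.
\item[(iii)] Genericity is proved only in the plane and near the radial leading part, and for (T) only within symmetry classes. We do not know whether the instability is generic among all leading parts.
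\end{enumerate}
\end{remark}

\subsection{Non-asymptotic bounds: large friction and conservative forces}
The restriction $\gamma^2\le cL$ in Theorems \ref{thm1} and \ref{thm3} is optimal up to the constant.

\begin{theorem}\label{thm4}
Let $F_R$ be given by {\rm(T)}, {\rm(P)} or {\rm(C)}. There is $C>0$ such that, if $R\ge C$, $\gamma^2\ge CL$ and $\gamma\delta\le1/4$, then \eqref{em} is geometrically ergodic and $\pi^{(\delta)}(|x|+|y|^2)\le C$.
\end{theorem}

Thus, for these schemes, a theory covering all strongly convex polynomials must let the friction diverge with the taming level, as is done in \cite{JLS,LM}.

At a fixed friction, the schemes behave well when $F_R$ is a gradient. This is automatic for (T), (P) and (C) if $d=1$ or $U$ is radial. For any $U$, it can be arranged by taming the potential, an idea used in \cite{CCHT} for geometric integrators. One such choice is
\begin{equation}\tag{E}
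F_R=\Big(1+\big((U-\min U)/R^m\big)^q\Big)^{-\frac{m-2}{mq}}\,\nabla U .
\end{equation}

\begin{theorem}\label{thm5}
Fix $\gamma>0$. Assume that $m\ge3$, $U\in C^\infty(\R^d)$ and $\|\nabla^2U(x)\|+\|\nabla^3U(x)\|\le C(1+|x|)^{m-2}$. Let $F_R$ be given by {\rm(T)}, {\rm(P)}, {\rm(C)} or {\rm(E)}, and suppose that it is a gradient. There are $c,C>0$, and for each initial point $z$ a constant $C_z$, such that if $R\ge C$ and $\delta L\le c$, then \eqref{em} is geometrically ergodic and
\[
\sup_{j\ge0}\mathbb W_1\big(\mathscr L_{Z^{(\delta)}_j},\mathscr L_{(X_{j\delta},Y_{j\delta})}\big)\le C_z(\delta+L^{-q}),\qquad
\mathbb W_1(\pi^{(\delta)},\pi_\infty)\le C(\delta+L^{-q}).
\]
Here $\mathscr L$ denotes the law, and both processes start from $z$. In case {\rm(P)}, or if $q=\infty$, the exponent $q$ in these bounds is replaced by any finite number.
\end{theorem}

For the double well and the modified taming of \cite{BHR}, this gives the rate $\delta^{1\wedge2\theta}$ for every $\theta\in(0,1)$. So the question raised there has a positive answer for that potential, and a negative answer for arbitrarily small perturbations of it when $d\ge2$.

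The paper is organised as follows. In Section \ref{sec2}, we study the deterministic equation that governs the schemes far from the origin. We find outward spirals (Lemmas \ref{gain}--\ref{quartic}) and limit cycles (Lemmas \ref{cycle} and \ref{highd}), and deduce Theorems \ref{thm1}--\ref{thm3}. Section \ref{sec3} contains the Lyapunov estimates and the proofs of Theorems \ref{thm4} and \ref{thm5}.

\section{Proofs of Theorem \ref{thm1}, Theorem \ref{thm2} and Theorem \ref{thm3}}\label{sec2}

Far from the origin, $F_R(x)-\lambda x$ is close to a multiple of
\[
G=\frac{\nabla U_\infty}{|x|^{m-2}}\ \text{ for (T)},\qquad G=\frac{\nabla U_\infty}{|x|^{m-1}}\ \text{ for (P)},\qquad G=\frac{\nabla U_\infty}{|\nabla U_\infty|}\ \text{ for (C)}.
\]
This field is homogeneous of degree $\kappa$, where $\kappa=1$ for (T) and $\kappa=0$ otherwise. We shall use the equation
\begin{equation}\label{ode0}
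\ddot x=-G(x)
\end{equation}
and, when $\kappa=0$, its damped version
\begin{equation}\label{ode1}
\ddot x+\dot x+\hat\lambda x=-G(x),\qquad 0\le\hat\lambda\le\lambda/\gamma_0^2 .
\end{equation}

\subsection{Spirals and limit cycles}
Until Lemma \ref{highd}, let $d=2$. In polar coordinates, $U_\infty=r^mp(\varphi)/m$, and we call $p$ the profile. Then $G=r^\kappa a(\varphi)(e_r+\tau(\varphi)e_\varphi)$, where
\[
\tau=\frac{p'}{mp},\qquad a=p\ \text{ for (T) and (P)},\qquad a=(1+\tau^2)^{-1/2}\ \text{ for (C)}.
\]
Where $\dot\varphi>0$, we take $\varphi$ as the independent variable and remove the scale, in the spirit of McGehee \cite{McG}:
\[
s=\frac{\dot r}{r\dot\varphi}=(\log r)',\qquad \e^\zeta=\frac{r^{\kappa-1}}{\dot\varphi^2},\qquad\eta=\sqrt r,\qquad\nu=\sqrt{\kappa+3}.
\]
The polar form of \eqref{ode1} is $\ddot r=r\dot\varphi^2-a-\dot r-\hat\lambda r$ and $\frac{\d}{\d t}(r^2\dot\varphi)=-ra\tau-r^2\dot\varphi$. Since $1/\dot\varphi=\eta\e^{\zeta/2}$ when $\kappa=0$, it becomes
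\begin{equation}\label{red1}
s'=1+s^2-\e^\zeta a(1-s\tau)-\hat\lambda\eta^2\e^\zeta,\qquad
\zeta'=3s+2\e^\zeta a\tau+2\eta\e^{\zeta/2},\qquad\eta'=\tfrac12\eta s .
\end{equation}
In the same way, for both values of $\kappa$, \eqref{ode0} becomes
\begin{equation}\label{red0}
s'=1+s^2-\e^\zeta a(1-s\tau),\qquad\zeta'=\nu^2s+2\e^\zeta a\tau .
\end{equation}
For $\kappa=0$, this is the restriction of \eqref{red1} to the invariant plane $\eta=0$.

Let $\Av$ denote the mean over $[0,2\pi]$. The \emph{gain} of a $2\pi$-periodic solution of \eqref{red0} is $g=\Av(s)$. The corresponding orbit of \eqref{ode0} is a spiral whose radius is multiplied by $\e^{2\pi g}$ in each revolution. Averaging the second equation gives
\begin{equation}\label{mean}
\nu^2g=-2\Av(\e^\zeta a\tau).
\end{equation}
The divergence of \eqref{red0} is $2s+3\e^\zeta a\tau$. By Liouville's formula, the product of the two Floquet multipliers is therefore
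\begin{equation}\label{liou}
\exp\big(-\pi(3\nu^2-4)g\big).
\end{equation}
In particular, \emph{an outward spiral with non-real multipliers is attracting}.

Set $(n,\iota)=(m+2,0)$ for (T) and (P), and $(n,\iota)=(2,1)$ for (C).

\begin{lemma}\label{gain}
If $\|p-1\|_{C^3}=O(\vv)$ and $(s,\zeta)$ is a $2\pi$-periodic solution of \eqref{red0} of size $O(\vv)$, then
\begin{equation}\label{g3}
g=\frac{2(n-\nu^2)}{n^2}\Av(s^3)-\frac{\iota}{n\nu^2}\Av(s''\tau^2)+O(\vv^4).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{red0}, $s'$ and $s''$ are $O(\vv)$, and
\begin{equation}\label{Z}
\e^\zeta a=\frac{1+s^2-s'}{1-s\tau}.
\end{equation}
Since $\Av(\tau)=0$, \eqref{mean} gives
\begin{equation}\label{g1}
\tfrac12\nu^2g=\Av(s'\tau)-\Av\big(s\tau(s+\tau)\big)+O(\vv^4).
\end{equation}
Take the logarithmic derivative of \eqref{Z}. Using the equation for $\zeta$ and $(\log a)'=(n-2)\tau-\iota\tau\tau'+O(\vv^3)$, we get
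\begin{equation}\label{second}
s''+\nu^2s+n\tau=2ss'-s's''+(s\tau)'+2s'\tau+\iota\tau\tau'+O(\vv^3).
\end{equation}
Multiply by $s'$, average, and integrate by parts:
\[
n\Av(s'\tau)=2\Av(ss'^2)+2\Av(s'^2\tau)-\Av(s''s\tau)-\tfrac\iota2\Av(s''\tau^2)+O(\vv^4).
\]
In the cubic terms we may use $s''+\nu^2s+n\tau=O(\vv^2)$. Up to $O(\vv^4)$,
\begin{gather*}
2\Av(ss'^2)=-\Av(s^2s'')=\nu^2\Av(s^3)+n\Av(s^2\tau),\qquad
2\Av(s'^2\tau)=-\frac{\nu^2}n\,2\Av(ss'^2),\\
-\Av(s''s\tau)=\nu^2\Av(s^2\tau)+n\Av(s\tau^2).
\end{gather*}
Hence
\[
n\Av(s'\tau)=\frac{\nu^2(n-\nu^2)}n\Av(s^3)+n\Av\big(s\tau(s+\tau)\big)-\tfrac\iota2\Av(s''\tau^2)+O(\vv^4).
\]
Substituting this into \eqref{g1} yields \eqref{g3}.
\end{proof}

In case (T), fix $k=3$ or $k\ge5$, and let $\mathscr P$ be the Banach space of $C^3$ functions of period $2\pi/k$. In cases (P) and (C), let $\mathscr P$ consist of all $C^3$ functions of period $2\pi$, and put $k=2$. In every case, the system $s'=-\zeta$, $\zeta'=\nu^2s$ has non-real multipliers over one period of $\mathscr P$.

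\begin{lemma}\label{generic}
There is a ball $\mathscr N\subset\mathscr P$ centred at $1$ such that, for $p\in\mathscr N$, \eqref{red0} has a unique small solution $(s_p,\zeta_p)\in\mathscr P^2$, which depends analytically on $p$. Its gain $g(p)$ has the following properties.
\begin{enumerate}
\item[(i)] $g(1+\vv\cos k\varphi+\vv\sin2k\varphi)\ne0$ for all small $\vv>0$.
\item[(ii)] The set $\{g\ne0\}$ is open and dense in $\mathscr N$. If $m=4$ and $\kappa=0$, it contains the profile of almost every quartic form in $\mathscr N$.
\item[(iii)] Replacing $p(\varphi)$ by $p(-\varphi)$ changes the sign of $g$. If $g(p)>0$, then $(s_p,\zeta_p)$ is linearly stable.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p=1$, $(0,0)$ solves \eqref{red0}. The linearisation $(s,\zeta)\mapsto(s'+\zeta,\zeta'-\nu^2s)$ is an isomorphism from $\mathscr P^2$ onto the corresponding space of $C^2$ pairs. The analytic implicit function theorem gives $(s_p,\zeta_p)$.

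For the profile in (i), $\tau=\frac{\vv k}m(-\sin k\varphi+2\cos2k\varphi)+O(\vv^2)$. By \eqref{second},
\[
s=\vv(A\sin k\varphi+B\cos2k\varphi)+O(\vv^2),\qquad A=-\frac{kn}{m(k^2-\nu^2)},\quad B=\frac{2kn}{m(4k^2-\nu^2)} .
\]
Put $D=-A^2B/4\ne0$, so that $\Av(s^3)=3D\vv^3+O(\vv^4)$. For (T) and (P), $n-\nu^2=m-1-\kappa>0$, and (i) follows from \eqref{g3}. For (C), we have $k=n=2$, $\nu^2=3$ and $\tau=\frac\vv2(A\sin2\varphi+13B\cos4\varphi)+O(\vv^2)$. Then $\Av(s''\tau^2)=-30D\vv^3+O(\vv^4)$, so $g=\frac72D\vv^3+O(\vv^4)$.

By (i), the analytic function $g$ is not identically zero on $\mathscr N$. When $m=4$ and $k=2$, it is not identically zero on the profiles of quartic forms either. This gives (ii).

Finally, $(-s_p(-\varphi),\zeta_p(-\varphi))$ solves \eqref{red0} for the reflected profile. If $\mathscr N$ is small, the multipliers over one period of $\mathscr P$ are complex conjugate. They have equal modulus, which is less than one by \eqref{liou} when $g>0$.
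\end{proof}

A reflection of $\R^d$ conjugates the scheme \eqref{em} to the scheme for the reflected potential. So, whenever $g(p)\ne0$, we may and do assume that $g(p)>0$.

For (T), the harmonics of a quartic form are in resonance with $\nu=2$, and the spiral that we find is a saddle.

\begin{lemma}\label{quartic}
In the setting of Theorem \ref{thm2}, for small $\vv>0$, \eqref{red0} has a $2\pi$-periodic solution with positive gain, with one multiplier in $(0,1)$ and one in $(1,\infty)$.
\end{lemma}

\begin{proof}
Here $n=6$, $\nu=2$ and
\[
\tau=-\vv\sin4\varphi+\tfrac12\vv^2\Big(\Re\big(\ii(1+\ii)\e^{2\ii\varphi}\big)+\sin8\varphi\Big)+O(\vv^3).
\]
Eliminating $\zeta$ by \eqref{Z} expresses $s''$ as an analytic function of $(s,s',\tau,\tau')$, with the expansion \eqref{second}. Put $s=\vv(S-\frac12\sin4\varphi)$. Then $S''+4S=\vv Q(\varphi,S,S')+O(\vv^2)$. With $S=\Re(v\e^{2\ii\varphi})$ and $S'=\Re(2\ii v\e^{2\ii\varphi})$, this reads $v'=\frac\vv{2\ii}Q\e^{-2\ii\varphi}+O(\vv^2)$.

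We compute the coefficient of $\e^{2\ii\varphi}$ in $Q$ for fixed $v$. The first four terms on the right of \eqref{second} contribute $4\ii$, $-16\ii$, $4\ii$ and $-8\ii$ times $\frac{\bar v}2\cdot\frac\ii4$. The term $-6\tau$ contributes $-\frac32\ii(1+\ii)$. So the averaged equation is
\[
v'=-\ii\vv\big(\bar v-\tfrac34\ii(1+\ii)\big).
\]
Its equilibrium $v_*$ is a saddle with eigenvalues $\pm\vv$. By the averaging theorem \cite[Theorem 4.1.1]{GH}, there is a periodic solution $v=v_*+O(\vv)$, with multipliers $1\pm2\pi\vv+o(\vv)$. Since $\bar v_*^2=-\frac98\ii$,
\[
\Av(s^3)=\tfrac38\Re(\ii\bar v_*^2)\vv^3+O(\vv^4)=\tfrac{27}{64}\vv^3+O(\vv^4).
\]
Lemma \ref{gain} gives $g=\frac3{64}\vv^3+O(\vv^4)>0$.
\end{proof}

When $\kappa=0$, the revolutions slow down as the spiral grows, and the friction eventually balances the gain. Let $\mathcal O=\{(x,\dot x):x\ne0\}$. Basins of attraction for \eqref{ode1} always refer to orbits that stay in $\mathcal O$.

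\begin{lemma}\label{cycle}
Let $\kappa=0$, and let $\mathscr N$ be small enough in terms of $\lambda/\gamma_0^2$. If $p\in\mathscr N$ and $g=g(p)>0$, then \eqref{ode1} has a linearly stable periodic orbit in $\mathcal O$ whose basin has the origin in its closure. On this orbit, $(s,\zeta,\eta)=(s_p,\zeta_p,0)+O(g)$.
\end{lemma}

\begin{proof}
We put \eqref{red1} in normal form (cf.\ \cite{Ar}) near the solution $(s_p,\zeta_p,0)$. All estimates are uniform in $p\in\mathscr N$ and $\hat\lambda$. By \eqref{liou}, the Floquet exponents are $\mu=-\frac54g+\ii\omega$, $\bar\mu$ and $g/2$, where $\omega\to\sqrt3$ as $p\to1$. The three multipliers are simple. Hence there are periodic linear coordinates $(u,\rho)\in\mathbb C\times\R$, centred at this solution and continuous in $p$, in which the linearisation is $u'=\mu u$, $\rho'=g\rho/2$. Here $\rho$ is a positive multiple of $\eta$, so every term in the equation for $\rho$ is divisible by $\rho$.

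A quadratic term $c(\varphi)u^i\bar u^j\rho^l$ in the equation for $u$ is removed by replacing $u$ with $u-\tilde c(\varphi)u^i\bar u^j\rho^l$, where
\[
\tilde c\,'+\big((i-1)\mu+j\bar\mu+lg/2\big)\tilde c=c .
\]
Since $\sqrt3$ is irrational, this equation has a uniformly bounded periodic solution unless $i-j=1$. The only exception is the monomial $u\rho$, for which we remove $c-\Av(c)$ by taking the solution of mean zero. Likewise, in the equation for $\rho$ we remove $\rho u$, $\rho\bar u$ and the oscillating part of the coefficient of $\rho^2$. We arrive at
\begin{equation}\label{nf}
u'=(\mu+c_1\rho)u+O\big((|u|+|\rho|)^3\big),\qquad
\rho'=\rho\Big(\frac g2-c_2\rho+O\big((|u|+|\rho|)^2\big)\Big).
\end{equation}
The remainders are smooth in $(u,\rho)$, and the constants $c_1\in\mathbb C$ and $c_2\in\R$ are continuous in $p$.

We evaluate them at $p=1$. With $\tilde s=s+\frac23\eta$, the system \eqref{red1} reads, up to cubic terms,
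\[
\tilde s'=-\zeta-\eta\tilde s+\tilde s^2-\tfrac12\zeta^2+(\tfrac29-\hat\lambda)\eta^2,\qquad
\zeta'=3\tilde s+\eta\zeta,\qquad\eta'=\tfrac12\eta\tilde s-\tfrac13\eta^2 .
\]
We take $u=\sqrt3\,\tilde s+\ii\zeta$ and $\rho=\eta$. Then $c_2=\frac13$. Also, $2\Re c_1$ is the trace of the matrix multiplying $\eta(\tilde s,\zeta)$, which is zero. After shrinking $\mathscr N$, we thus have $|\Re c_1|\le\frac18$ and $0.3\le c_2\le0.4$, with $g$ as small as we wish.

Consider the set $\{|u|\le g^{3/2},\ 0<\rho\le2g\}$. On it, \eqref{nf} gives
\[
|u|'\le-g|u|+O(g^3),\qquad \rho'\ge g\rho/20\ \text{ if }\rho\le g,\qquad\rho'<0\ \text{ if }\rho=2g .
\]
So this set is forward invariant, and each orbit in it enters the forward invariant convex set $\mathcal T=\{|u|\le g^{3/2},\ g\le\rho\le2g\}$. On $\mathcal T$, the symmetric part of the Jacobian matrix of \eqref{nf} is at most $-g/10+O(g^{3/2})$. The period map is therefore a strict contraction of $\mathcal T$. Its fixed point gives a linearly stable periodic orbit of \eqref{ode1}.

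The basin contains the points with $u=0$ and $\rho\downarrow0$. At these points, $|x|=\eta^2$ and $|\dot x|=\eta\e^{-\zeta/2}\sqrt{1+s^2}$ tend to zero.
\end{proof}

When $\kappa=1$, the flow $\Phi_t$ of \eqref{ode0} on $\R^{2d}$ commutes with dilations, so it induces a flow on the unit sphere. In any dimension, we call a leading part \emph{self-exciting} in the following situations:
\begin{itemize}
\item for $\kappa=1$: the induced flow has a linearly stable periodic orbit, along which $|\Phi_t|$ grows exponentially;
\item for $\kappa=0$: for each $\hat\lambda\in[0,\lambda/\gamma_0^2]$, \eqref{ode1} has a linearly stable periodic orbit in $\mathcal O$ whose basin has the origin in its closure.
\end{itemize}
By Lemmas \ref{generic} and \ref{cycle}, each planar leading part with $p\in\mathscr N$ and $g(p)\ne0$ is self-exciting.

\begin{lemma}\label{highd}
For $d\ge2$ and $b\in(0,1]$, $U^{k,b,\vv}$ is self-exciting for all small $\vv>0$.
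\end{lemma}

\begin{proof}
The subspace $\{x^\perp=\dot x^\perp=0\}$ is invariant and carries the planar dynamics of Lemma \ref{generic}(i). Since $U^{k,b,\vv}$ is even in $x^\perp$, the linearisation splits, and only transversal stability has to be checked.

Each transversal coordinate satisfies the linearised equation $\ddot\xi=-r^{\kappa-1}(1+2b/m+O(\vv))\xi$, with the extra terms $-\dot\xi-\hat\lambda\xi$ when $\kappa=0$. The pair $(\xi_1,\xi_2)=(\xi/r,\dot\xi/(r\dot\varphi))$ solves a $2\pi$-periodic linear system. As $\vv\to0$, this system tends to $\xi_1'=\xi_2$, $\xi_2'=-(1+2b/m)\xi_1$. Since $1<\sqrt{1+2b/m}<3/2$, its multipliers are non-real for small $\vv$.

Their product is the factor by which the Wronskian of the equation for $\xi$, divided by $r^2\dot\varphi$, changes in one revolution. If $\kappa=1$, the Wronskian is constant and $r^2\dot\varphi$ is multiplied by $\e^{4\pi g}>1$. If $\kappa=0$, the Wronskian decays like $\e^{-t}$ and $r^2\dot\varphi$ is periodic. In both cases the multipliers lie inside the unit disc.
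\end{proof}

To pass to the schemes, we use the stability of Euler polygons.

\begin{lemma}\label{shadow}
Let $f$ be a locally Lipschitz vector field on an open set, with flow $\Phi_t$. Let $A$ be a compact set whose orbits exist up to time $T$, and let $A^+$ be a compact neighbourhood of these orbits in the domain of $f$. For each $\alpha>0$ there is $\alpha'>0$ with the following property. If $z_0\in A$, $z_j=z_0+h\sum_{i<j}f_1(z_i)+\omega_j$, and
\[
h\le\alpha',\qquad\sup_{A^+}|f_1-f|\le\alpha',\qquad\max_{jh\le T}|\omega_j|\le\alpha',
\]
then $|z_j-\Phi_{jh}(z_0)|\le\alpha$ for $jh\le T$.
\end{lemma}

\begin{proof}
Up to the first exit from $A^+$, the error $e_j$ satisfies $e_j\le C\alpha'+Ch\sum_{i<j}e_i$. So $e_j\le C\e^{CT}\alpha'$, and for small $\alpha'$ no exit occurs.
\end{proof}

We also note from \eqref{em} that, given $Z^{(\delta)}_0=z$, the vector $Z^{(\delta)}_2$ is Gaussian. Its covariance is non-degenerate and independent of $z$, and its mean is continuous in $z$. Hence
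\begin{equation}\label{dens}
\text{the two-step transition density is continuous and positive.}
\end{equation}

\subsection{Proofs of Theorem \ref{thm1} and Theorem \ref{thm2}}
Put $\hat Z_j=(X^{(\delta)}_j,Y^{(\delta)}_j/\sqrt L)$ and $h=\delta\sqrt L$. Then $\hat Z$ is an Euler scheme with step $h$, additive Gaussian noise, and drift
\[
f_1(x,v)=\big(v,-F_R(x)/L-\gamma v/\sqrt L\big).
\]
By $({\bf H})$, for fixed parameters and locally uniformly in $z=(x,v)$,
\begin{equation}\label{blow}
\lim_{\varrho\to\infty}\varrho^{-1}f_1(\varrho z)=\big(v,-G(x)-\lambda x/L-\gamma v/\sqrt L\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
It suffices to prove the conclusion on a $C^1$-neighbourhood of each self-exciting leading part. We then take for $\mathscr U$ the union of these neighbourhoods, and (i), (ii) follow from Lemmas \ref{generic} and \ref{highd}.

Fix a self-exciting leading part, with flow $\Phi_t$. Let $A$ be a compact neighbourhood of the stable orbit in the unit sphere, contained in its basin, and let $\mathcal K$ be the cone over $A$. The derivative of $\log|\Phi_t(z)|$ is a continuous function of the direction of $\Phi_t(z)$, and has positive mean on the orbit. So there is $T$ such that, for $z\in A$ and $t\ge T$, we have $|\Phi_t(z)|\ge3$, and the direction of $\Phi_t(z)$ lies in a fixed compact subset of the interior of $A$.

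Set $J=\lceil T/h\rceil$, and apply Lemma \ref{shadow} on $[0,T+1]$ to $\hat Z_j/|\hat Z_0|$. By \eqref{blow}, its conditions on the step and the drift hold if $c$ in \eqref{rangeT} is small, $U_\infty$ is $C^1$-close to the given leading part, and $|\hat Z_0|\ge\varrho_0$. Here $\varrho_0$ may depend on all the parameters. Thus, if $\hat Z_0\in\mathcal K$, $|\hat Z_0|\ge\varrho_0$, and the accumulated noise stays below $\alpha'|\hat Z_0|$ for $J$ steps, then
\[
\hat Z_J\in\mathcal K,\qquad|\hat Z_J|\ge2|\hat Z_0|,\qquad\min_{j\le J}|\hat Z_j|\ge c'|\hat Z_0| .
\]
Let $\Omega_0$ be the event that, for every $i\ge0$, the noise accumulated within the $i$th block of $J$ steps stays below $\alpha'2^i\varrho_0$. For large $\varrho_0$, $\P(\Omega_0)\ge1/2$. On $\Omega_0$, induction gives $|\hat Z_j|\ge c'2^{\lfloor j/J\rfloor}\varrho_0$ for all $j$. Since $J\delta\le(T+1)/\sqrt L$, this is the asserted exponential growth. By \eqref{dens}, it occurs from every initial point, with a probability bounded below on compact sets.

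Let $\mathcal E=\{|\hat Z_j|\to\infty\}$. By L\'evy's zero--one law, $\P_{\hat Z_j}(\mathcal E)\to0$ almost surely on $\mathcal E^c$. But on $\mathcal E^c$ the chain visits some compact set infinitely often. Hence $\P(\mathcal E^c)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Near the saddle orbit of Lemma \ref{quartic}, choose Floquet coordinates $(\varphi,a_+,a_-)$ on the unit sphere, with $a_+$ expanding and $a_-$ contracting. Let $\mathcal K$ be the cone over $\{|a_+|\le\alpha,|a_-|\le\alpha\}$. Take $T$ large, and then $\alpha$ small. For $t\in[T,T+1]$, the map $\Phi_t$ then multiplies norms on $\mathcal K$ by at least $3$. It sends $\mathcal K$ into the part of the chart where $|a_-|\le\alpha/2$, and it sends the faces $a_+=\pm\alpha$ into $\{\pm a_+\ge2\alpha\}$.

Define $J$, $\varrho_0$ and $\Omega_0$ as before, and fix a noise path in $\Omega_0$. Call an arc an $i$-\emph{crossing} if it lies in $\mathcal K\cap\{|z|\ge2^i\varrho_0\}$ and joins the two faces. By Lemma \ref{shadow} and the intermediate value theorem, each $i$-crossing has a subarc which the $i$th block of $J$ steps maps onto an $(i+1)$-crossing. Fix a deterministic $0$-crossing $\mathcal C$. Intersecting nested subarcs, we find a point of $\mathcal C$, depending on the noise, whose trajectory satisfies $|\hat Z_j|\ge c'2^{j/J}\varrho_0$ for all $j$.

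The drift $f_1$ is globally Lipschitz, uniformly in the parameters. So $j$ steps of the scheme define a map with Lipschitz constant at most $K^{j/J}$, where $K$ does not depend on $\delta$, $R$ or $\gamma$. For large $j$, all initial points within distance $K^{-j/J}$ of the point just found therefore satisfy $|\hat Z_j|\ge\frac12c'2^{j/J}\varrho_0$.

By \eqref{dens}, the density of $\hat Z_2$ is bounded below near $\mathcal C$, and $\hat Z_2$ is independent of the subsequent noise. Fubini's theorem gives
\[
\E|\hat Z_{2+j}|^l\ge c''\big(2^lK^{-4}\big)^{j/J}
\]
for large $j$. It remains to choose $l$ with $2^l>K^4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
We compare the cost of leaving the limit cycle with the cost of reaching it, as in the theory of Freidlin and Wentzell \cite{FW}. The second cost is arbitrarily small, because the basin touches the origin.

\begin{proof}[Proof of Theorem \ref{thm3}]
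Geometric ergodicity is proved in Lemma \ref{erg} below. As before, it suffices to prove \eqref{esc1} and \eqref{esc2} near each self-exciting leading part.

\emph{Step 1: rescaling.} Put
\[
\hat Z_j=\Big(\frac{\gamma^2}MX^{(\delta)}_j,\frac\gamma MY^{(\delta)}_j\Big),\qquad h=\gamma\delta,\qquad\sigma=\frac\gamma M,\qquad\hat\lambda=\frac\lambda{\gamma^2},
\]
and let $\hat\pi$ be the invariant law of $\hat Z$. This chain is an Euler scheme with step $h$, with noise $\sigma\,\d W$ in the velocity, and with drift
\[
f_1(x,v)=\big(v,-v-\hat\lambda x-G_R(x)\big),\qquad G_R(x)=M^{-1}F_R(Mx/\gamma^2)-\hat\lambda x .
\]
As $c\to0$ in \eqref{rangeP}, we have $h,\sigma\to0$, $R\to\infty$ and $M/(\gamma^2R)=L/\gamma^2\to\infty$. By $({\bf H})$, $G_R\to G$ locally uniformly on $\{x\ne0\}$. For small $c$, moreover, $\sup|G_R|\le C_0$, where $C_0$ depends only on a bound for $\nabla U_\infty$ on the unit sphere.

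Fix a self-exciting leading part and a value $\hat\lambda_0\in[0,\lambda/\gamma_0^2]$. Let $f$ and $\Phi_t$ be the corresponding vector field and flow of \eqref{ode1}. Below we use only the bound $C_0$ and the smallness of $h$, $\sigma$ and $|f_1-f|$ on a compact subset of $\mathcal O$. So the argument covers all $\hat\lambda$ near $\hat\lambda_0$ and all $U_\infty$ in a $C^1$-neighbourhood. By compactness, finitely many values $\hat\lambda_0$ suffice.

\emph{Step 2: leaving the cycle.} Let $A\subset\mathcal O$ be a compact neighbourhood of the periodic orbit, contained in its basin. Choose $T\ge1$ so that $\Phi_t(A)$, $t\ge T$, lies in a fixed compact subset of the interior of $A$. Lemma \ref{shadow} and the Gaussian tail bound give $c_1>0$ such that $\P_z(\hat Z_j\notin A)\le C\e^{-c_1/\sigma^2}$ for $z\in A$ and $jh\in[T,3T]$. By the Markov property,
\begin{equation}\label{out}
\P_z(\hat Z_j\notin A)\le Cjh\,\e^{-c_1/\sigma^2},\qquad z\in A,\quad jh\ge T.
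\end{equation}

\emph{Step 3: reaching the cycle.} Let $B_\varrho$ be the closed ball of radius $\varrho$ about the origin of $\R^{2d}$. Take $\varrho$ small, so that $B_\varrho\cap A=\emptyset$. Pick $z_*\in B_\varrho$ in the basin, and a compact neighbourhood $A_*$ of $z_*$ in the basin. Put $t_0=\sqrt\varrho$ and $j_0=\lfloor t_0/h\rfloor$.

For $z\in B_\varrho$, let $\chi$ be the cubic polynomial with $(\chi,\dot\chi)(0)=z$ and $(\chi,\dot\chi)(t_0)=z_*$. Then $|\ddot\chi|\le18$, and $(\chi,\dot\chi)$ stays in $B_{1/2}$ on $[0,t_0]$. Let $\mathbb Q$ be the law of the first $j_0$ steps when the velocity drift is replaced by $\ddot\chi(jh)$ until the first exit from $B_1$. For small $h$ and $\sigma$, we have $\mathbb Q(\hat Z_{j_0}\in A_*)\ge1/2$. The change of drift is bounded by a constant $C_1$ that does not depend on $\varrho$. The formula for Gaussian likelihood ratios gives $\E_z(\d\mathbb Q/\d\P_z)^2\le\exp(C_1^2t_0/\sigma^2)$. By the Cauchy--Schwarz inequality,
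\[
\P_z(\hat Z_{j_0}\in A_*)\ge\tfrac14\exp\big(-C_1^2\sqrt\varrho/\sigma^2\big).
\]
We fix $\varrho$ so that $C_1^2\sqrt\varrho\le c_1/2$. After some time $T_*\ge T$, the flow keeps $A_*$ in a compact subset of the interior of $A$. Put $j_*=j_0+\lceil T_*/h\rceil$. Lemma \ref{shadow} now gives, for small $c$,
\begin{equation}\label{in}
\P_z(\hat Z_{j_*}\in A)\ge\tfrac18\e^{-c_1/(2\sigma^2)},\qquad z\in B_\varrho .
\end{equation}

\emph{Step 4: balance of fluxes.} For the stationary chain,
\[
\P(\hat Z_0\notin A,\ \hat Z_{j_*}\in A)=\P(\hat Z_0\in A,\ \hat Z_{j_*}\notin A).
\]
We bound the left side from below by \eqref{in}, and the right side from above by \eqref{out}. This yields $\hat\pi(B_\varrho)\le C\e^{-c_1/(2\sigma^2)}$, which is \eqref{esc1}.

\emph{Step 5: the position marginal.} Let $\hat r=r\gamma^2/M$. We may assume that $\hat r\le\varrho/2$, since otherwise \eqref{esc2} is trivial. Then $\{|x|\le\hat r\}\subset B_\varrho\cup S$, where $S=\{|x|\le\hat r,\ |v|\ge\varrho/2\}$.

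Start the chain from $(x,v)\in S$. As long as the velocity is within $|v|/2$ of $v$ and $jh\le1$, its drift is at most $C|v|$. So there is $t_1>0$ such that, with probability at least $1/2$, the velocity stays within $|v|/2$ of $v$ for $jh\le t_1$. On this event the displacement after $j$ steps is at least $jh\varrho/4$. Hence $\hat Z_j\notin S$ for $j_1\le j\le t_1/h$, where $j_1=\lfloor8\hat r/(\varrho h)\rfloor+1$. For the stationary chain, the events
\[
\big\{\hat Z_{ij_1}\in S,\ \hat Z_{ij_1+j}\notin S\text{ for }j_1\le j\le t_1/h\big\},\qquad0\le i\le t_1/(hj_1),
\]
are disjoint, and each has probability at least $\hat\pi(S)/2$. Thus $\hat\pi(S)\le2hj_1/t_1\le C(\hat r+h)$, and \eqref{esc2} follows.
\end{proof}

\section{Proofs of Theorem \ref{thm4} and Theorem \ref{thm5}}\label{sec3}

\subsection{Proof of Theorem \ref{thm4}}
We begin with bounds shared by the four modified forces.

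\begin{lemma}\label{force}
Let $F_R$ be given by {\rm(T)}, {\rm(P)}, {\rm(C)} or {\rm(E)}. There are constants $c,C,C'>0$ such that, for $R\ge C$, the function $\Theta(x)=C'+\<x,F_R(x)\>$ satisfies
\[
\Theta(x)\ge c(1+|x|),\qquad|F_R(x)|^2\le CL\,\Theta(x).
\]
If $F_R=\nabla\Psi$, then $\Psi$ can be normalised so that $0\le\Psi\le C\Theta$. Under the assumptions of Theorem \ref{thm5}, $F_R$ is $CL$-Lipschitz and $|F_R(x)-\nabla U(x)|\le CL^{-q}(1+|x|)^C$.
\end{lemma}

\begin{proof}
By $({\bf H})$, there is $r_0\ge1$ such that, for $|x|\ge r_0$, both $|\bar F(x)|$ and $\<x,\bar F(x)\>/|x|$ are comparable to $|x|^{m-1}$, and $U(x)-\min U$ is comparable to $|x|^m$. Let $R\ge r_0$. On $\{|x|\le r_0\}$, $F_R$ is bounded uniformly in $R$. Outside this ball, $|F_R(x)|$ and $\<x,F_R(x)\>/|x|$ are comparable to $\phi(|x|)$, where
\[
\phi(r)=r(r\wedge R)^{m-2}\ \text{ for (T), (E)},\qquad\phi(r)=\lambda r+(r\wedge R)^{m-1}\ \text{ for (P), (C)}.
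\]
The function $\phi$ is non-decreasing, and $1\le\phi(r)\le CLr$ for $r\ge r_0$. This gives the first two bounds. The bound on $\Psi$ follows by integration along rays.

For (P), the Lipschitz bound holds because the projection is a contraction. In the other cases, the taming factor $t(x)$ satisfies $t(x)\le CL(1+|x|)^{2-m}$ and $|\nabla t(x)|\le Ct(x)/(1+|x|)$ almost everywhere, which gives the same bound. The last estimate follows from $1-(1+u^q)^{-1/q}\le u^q$. In case (P), or if $q=\infty$, it follows from the fact that $F_R=\nabla U$ on $\{|x|\le cR\}$.
\end{proof}

\begin{lemma}\label{lyap}
Let $\Psi\ge0$ have an $L'$-Lipschitz gradient, and put $V(x,y)=1+\Psi(x)+\frac14|y|^2+\frac14|y+\gamma x|^2$. Write $\mathscr DV(z)=\delta^{-1}(\E_zV(Z^{(\delta)}_1)-V(z))$. Then
\begin{equation}\label{drift}
\mathscr DV\le-\frac\gamma2\big(|y|^2+\<x,F_R\>-d\big)+\<y,\nabla\Psi-F_R\>+\delta\Big(\frac{L'+\gamma^2}2|y|^2+|F_R|^2\Big).
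\end{equation}
If $\mathscr DV\le c_2-c_1\sqrt V$ for some $c_1,c_2>0$, then \eqref{em} is geometrically ergodic, and
\begin{equation}\label{expm}
\sup_j\E_z\e^{\vartheta\sqrt{V(Z^{(\delta)}_j)}}\le\e^{\vartheta\sqrt{V(z)}}+C,\qquad\pi^{(\delta)}\big(\e^{\vartheta\sqrt V}\big)\le C,
\end{equation}
where $\vartheta,C>0$ depend only on $c_1$, $c_2$ and $\gamma$.
\end{lemma}

\begin{proof}
In one step, $\Psi$ increases by at most $\delta\<y,\nabla\Psi\>+\frac12L'\delta^2|y|^2$, and $y+\gamma x$ changes by $-\delta F_R(x)+\sqrt\gamma W_\delta$. Expanding the two squares gives \eqref{drift}.

The function $\sqrt V$ is $1$-Lipschitz in $y$. By Gaussian concentration and Jensen's inequality,
\[
\E_z\e^{\vartheta\sqrt{V(Z^{(\delta)}_1)}}\le\exp\Big(\vartheta\sqrt V+\frac{\vartheta\delta}2\Big(\frac{c_2}{\sqrt V}-c_1+\vartheta\gamma\Big)\Big).
\]
For $\vartheta=c_1/(2\gamma)$, the right side is at most $(1-c\delta)\e^{\vartheta\sqrt V}+C\delta$. By \eqref{dens}, the chain is irreducible and aperiodic, and compact sets are small. Geometric ergodicity follows from this drift condition \cite[Theorem 15.0.1]{MT}, and \eqref{expm} follows by iterating it.
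\end{proof}

The term $\<y,\nabla\Psi-F_R\>$ in \eqref{drift} corresponds to the term singled out in \cite[Remark 1.9(ii)]{BHR}. We shall control it in three ways: by boundedness, by a large friction, and by cancellation.

\begin{lemma}\label{erg}
In cases {\rm(P)} and {\rm(C)}, the chain \eqref{em} is geometrically ergodic under \eqref{rangeP}, provided that $c$ is small.
\end{lemma}

\begin{proof}
Take $\Psi=\lambda|x|^2/2$. Then $F_R-\nabla\Psi$ is bounded, and $\<x,F_R\>\ge\lambda|x|^2+c'|x|-C$. For small $c$ we have $\delta(\lambda+\gamma^2)\le\gamma/2$ and $8\delta\lambda\le\gamma$. So \eqref{drift} gives $\mathscr DV\le c_2-c_1\sqrt V$, with constants that depend on $R$ and $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Take $\Psi=0$. We use $|\<y,F_R\>|\le\frac\gamma8|y|^2+\frac2\gamma|F_R|^2$, the bound $\gamma\delta\le\frac14$, and Lemma \ref{force}. If $\gamma^2/L$ is large, \eqref{drift} gives
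\[
\gamma^{-1}\mathscr DV\le-\tfrac14|y|^2-\tfrac12\Theta+3\gamma^{-2}|F_R|^2+C\le-\tfrac14\big(|y|^2+\Theta\big)+C .
\]
By Lemma \ref{lyap}, the chain is geometrically ergodic and $\pi^{(\delta)}(V)<\infty$. Hence $\pi^{(\delta)}(\mathscr DV)=0$, which yields $\pi^{(\delta)}(|y|^2+\Theta)\le C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm5}}
Let $P_t$ be the semigroup of $Z_t=(X_t,Y_t)$, and set $H=1+U-\min U+\frac12|y|^2$. By \cite[Theorem 3.2]{MSH}, which applies to smooth potentials satisfying the Lyapunov condition stated after $({\bf H})$,
\begin{equation}\label{msh}
|P_tf-\pi_\infty(f)|\le C\e^{-ct}H\qquad\text{whenever }|f|\le H.
\end{equation}
We turn this into derivative bounds with the Bismut formula for Hamiltonian systems (cf.\ \cite{GW}). Using it only over times of length $1/H$ keeps the weights polynomial.

\begin{lemma}\label{deriv}
Let $f$ be smooth with $|\nabla f|\le1$, and put $u_t=P_tf$. Then, for $t>0$,
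\[
|\nabla u_t|+(t\wedge1)^{1/2}\|\nabla_y\nabla u_t\|\le C\e^{-ct}H^3 .
\]
\end{lemma}

\begin{proof}
By H\"ormander's theorem, $u$ is smooth for $t>0$. Fix $z$ and $r\le r_z:=1/H(z)$. By It\^o's formula, $\exp(H(Z_t)-\gamma dt/2)$ is a supermartingale. So $H^*=\sup_{t\le1}H(Z_t)$ satisfies $\P(H^*\ge H(z)+\gamma d/2+a)\le\e^{-a}$ for $a>0$. Also, $\|\nabla^2U\|+\|\nabla^3U\|\le CH^{1-2/m}$. The Jacobian matrices $J_{t,t'}$ of the flow, for $0\le t\le t'\le r$, are therefore bounded by $\exp(Cr(H^*)^{1-2/m})$. Every moment of this bound is finite, uniformly in $z$.

For a unit vector $e\in\R^{2d}$, let $\chi$ be the cubic polynomial with $(\chi,\dot\chi)(0)=e$ and $(\chi,\dot\chi)(r)=0$. Put
\[
\beta_t=\gamma^{-1/2}\big(\ddot\chi_t+\gamma\dot\chi_t+\nabla^2U(X_t)\chi_t\big),\qquad I=-\int_0^r\<\beta_t,\d W_t\>.
\]
Then $\|I\|_{L^4}\le Cr^{-3/2}$, and $\|I\|_{L^4}\le Cr^{-1/2}$ if $e$ is a velocity direction. Move the initial point in the direction $e$ and the Brownian path in the direction $\int_0^\cdot\beta_t\,\d t$. The resulting derivative of $Z$ is $(\chi,\dot\chi)$, which vanishes at time $r$. The derivative $J'$ of $J_{0,r}$ satisfies
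\[
\|J'\|\le C\int_0^r\|J_{t,r}\|\,\|\nabla^3U(X_t)\|\,\|J_{0,t}\|\,\d t,
\]
so its moments are bounded uniformly in $z$. For $\psi\in C_c^\infty$, we have $\nabla P_r\psi=\E[J_{0,r}^\top\nabla\psi(Z_r)]$, and integration by parts on the Wiener space gives
\[
\partial_eP_r\psi(z)=\E[I\psi(Z_r)],\qquad
\partial_e\nabla P_r\psi(z)=\E\big[(IJ_{0,r}+J')^\top\nabla\psi(Z_r)\big].
\]
By a cut-off, the first displayed formula extends to smooth $\psi$ of polynomial growth. The other two extend when $\nabla\psi$ also has polynomial growth.

For $t\le r_z$, we get $|\nabla u_t(z)|\le\E\|J_{0,t}\|\le C$. For $t>r_z$, use the first displayed formula with $r=r_z$ and $\psi=u_{t-r}-\pi_\infty(f)$, together with \eqref{msh}. In both cases, $|\nabla u_t|\le C\e^{-ct}H^{5/2}$. The second displayed formula, with $r=t\wedge r_z$ and $\psi=u_{t-r}$, then gives the bound on $\nabla_y\nabla u_t$.
\end{proof}

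\begin{proof}[Proof of Theorem \ref{thm5}]
In Lemma \ref{lyap}, take for $\Psi$ the potential of $F_R$ given by Lemma \ref{force}. The middle term of \eqref{drift} vanishes. If $\delta L$ is small, then
\[
\mathscr DV\le-\tfrac\gamma4\big(|y|^2+\Theta\big)+C\le C-c\sqrt V,
\]
with constants independent of $\delta$ and $R$. So the chain is geometrically ergodic. By \eqref{expm}, all its moments are bounded uniformly in $j$, $\delta$ and $R$, whether it starts from a fixed $z$ or from $\pi^{(\delta)}$.

Let $\bar Z_t=(\bar X_t,\bar Y_t)$ be the continuous interpolation of \eqref{em}, with the drift frozen at $t_\delta=\lfloor t/\delta\rfloor\delta$. For $f$ as in Lemma \ref{deriv}, It\^o's formula gives
\begin{equation}\label{duh}
\E f(\bar Z_T)-\E u_T(\bar Z_0)=\int_0^T\E\<\xi_t,\nabla u_{T-t}(\bar Z_t)\>\,\d t,
\end{equation}
where
\[
\xi_t=\big(\bar Y_{t_\delta}-\bar Y_t,\ \nabla U(\bar X_t)-F_R(\bar X_{t_\delta})+\gamma(\bar Y_t-\bar Y_{t_\delta})\big).
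\]
Write $\Delta_t=W_t-W_{t_\delta}$. By Lemma \ref{force} and the moment bounds,
\[
\xi_t=\sqrt\gamma\,(-\Delta_t,\gamma\Delta_t)+\tilde\xi_t,\qquad\|\tilde\xi_t\|_{L^2}\le C_z(\delta+L^{-q}).
\]
Given $\bar Z_{t_\delta}$, the increment $\Delta_t$ enters $\bar Z_t$ only through the velocity. Gaussian integration by parts therefore bounds the contribution of the first term to the integrand by $C\delta\,\E\|\nabla_y\nabla u_{T-t}(\bar Z_t)\|$. By Lemma \ref{deriv}, the absolute value of \eqref{duh} is at most
\[
C_z(\delta+L^{-q})\int_0^\infty\e^{-ct}(t\wedge1)^{-1/2}\,\d t .
\]
Kantorovich duality gives the first estimate. For the second, start from $\pi^{(\delta)}$, let $T=j\delta\to\infty$, and use \eqref{msh}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ar} V. I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd ed., Springer, 1988.

\bibitem{BHR} J. Bao, J. Hao, P. Ren, Non-asymptotic convergence bounds of modified EM schemes for non-dissipative SDEs, arXiv preprint, December 2025.

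\bibitem{BS} M. V. Berry, P. Shukla, Classical dynamics with curl forces, and motion driven by time-dependent flux, \emph{J. Phys. A} 45 (2012), 305201.

\bibitem{BV} N. Bou-Rabee, E. Vanden-Eijnden, Pathwise accuracy and ergodicity of Metropolized integrators for SDEs, \emph{Comm. Pure Appl. Math.} 63 (2010), 655--696.

\bibitem{BDMS} N. Brosse, A. Durmus, \'E. Moulines, S. Sabanis, The tamed unadjusted Langevin algorithm, \emph{Stochastic Process. Appl.} 129 (2019), 3638--3663.

\bibitem{CCHT} C. Chen, X. Chen, J. Hong, M. V. Tretyakov, Explicit geometric integrators for Langevin equations with superquadratic potentials, arXiv:2611.19791.

\bibitem{FW} M. I. Freidlin, A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{GH} J. Guckenheimer, P. Holmes, \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}, Springer, 1983.

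\bibitem{GW} A. Guillin, F.-Y. Wang, Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality, \emph{J. Differential Equations} 253 (2012), 20--40.

\bibitem{HJK11} M. Hutzenthaler, A. Jentzen, P. E. Kloeden, Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients, \emph{Proc. R. Soc. A} 467 (2011), 1563--1576.

\bibitem{HJK12} M. Hutzenthaler, A. Jentzen, P. E. Kloeden, Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients, \emph{Ann. Appl. Probab.} 22 (2012), 1611--1641.

\bibitem{Jin} D. Jin, A uniform-in-time weakly convergent explicit numerical method for the underdamped Langevin equation with polynomial potentials, arXiv:2606.15175.

\bibitem{JLS} T. Johnston, I. Lytras, S. Sabanis, Kinetic Langevin MCMC sampling without gradient Lipschitz continuity -- the strongly convex case, \emph{J. Complexity} 85 (2024), 101873.

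\bibitem{KM} R. Krechetnikov, J. E. Marsden, Dissipation-induced instabilities in finite dimensions, \emph{Rev. Mod. Phys.} 79 (2007), 519--553.

\bibitem{LM} I. Lytras, P. Mertikopoulos, Contractive kinetic Langevin samplers beyond global Lipschitz continuity, arXiv preprint, 2025.

\bibitem{Mao} X. Mao, The truncated Euler--Maruyama method for stochastic differential equations, \emph{J. Comput. Appl. Math.} 290 (2015), 370--384.

\bibitem{MSH} J. C. Mattingly, A. M. Stuart, D. J. Higham, Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise, \emph{Stochastic Process. Appl.} 101 (2002), 185--232.

\bibitem{McG} R. McGehee, Triple collision in the collinear three-body problem, \emph{Invent. Math.} 27 (1974), 191--227.

\bibitem{MT} S. P. Meyn, R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{NMZ} A. Neufeld, M. Ng Cheng En, Y. Zhang, Non-asymptotic convergence bounds for modified tamed unadjusted Langevin algorithm in non-convex setting, \emph{J. Math. Anal. Appl.} 543 (2025), 128892.

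\bibitem{Sab} S. Sabanis, Euler approximations with varying coefficients: the case of superlinearly growing diffusion coefficients, \emph{Ann. Appl. Probab.} 26 (2016), 2083--2105.

\bibitem{Tal} D. Talay, Stochastic Hamiltonian systems: exponential convergence to the invariant measure, and discretization by the implicit Euler scheme, \emph{Markov Process. Related Fields} 8 (2002), 163--198.

\bibitem{WZ} Z. Wang, Y. Zhang, Tamed stochastic gradient Hamiltonian Monte Carlo, arXiv:2607.14862.

\end{thebibliography}

\end{document}
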